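# ADAPTIVE PARAMETER ESTIMATION UNDER WEAK PERSISTENT EXCITATION: THE ROLE OF THE SECOND EIGENVALUE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Afkhamie and Luo state an $O(1/n)$ error bound for their analytic center estimator under weak persistent excitation, a condition that puts no upper bound on the inputs. We study the limits of estimation under this condition when the inputs come from output feedback, the noise is standard Gaussian, and the parameter lies in a ball. Suppose that the feedback law is known, and that the *second* largest eigenvalue of the input correlation matrix is at most $e^G$ times the smallest, where $\log^2 n\le G\le n/\log^4 n$. In every fixed dimension $M\ge3$, the minimax mean-squared error for the worst such law is $\sqrt{G/n}$, up to powers of $\log n$. The largest eigenvalue is unrestricted. For $M=2$, excitation alone gives the rate $n^{-1/2}$, again up to logarithms. Examples show that excitation alone does not ensure consistent estimation if $M=3$, or if $M=2$ and the law is unknown.

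## 1. INTRODUCTION

We study the system

$$y_t=\mathbf x_t^T\mathbf w_*+v_t,\qquad t=1,2,\ldots$$

where $\mathbf w_*\in\Re^M$ is unknown and $\|\mathbf w_*\|\le R$. A *feedback law* $\psi$, possibly randomized, chooses $\mathbf x_t$ from the earlier input/output pairs. The noise $v_t$ is standard Gaussian and independent of $\mathbf x_t$ and the past. Let $\lambda_1\ge\dots\ge\lambda_M$ be the eigenvalues of $\mathbf R_n=\sum_{t\le n}\mathbf x_t\mathbf x_t^T$.

**Condition 1 Weak Persistent Excitation.** $\lambda_M\ge\sigma n$.

In [1], an $O(1/n)$ mean-squared error bound is stated for the interior point algorithm IPM1, given i.i.d. noise and Condition 1 for all large $n$. Feedback is not discussed there. We ask how much of this guarantee any estimator can retain under feedback.

The known answers involve $\lambda_1$. Lai and Wei [2] bound the squared error of least squares by $O(\log\lambda_1/\lambda_M)$ and show that the logarithm is needed. Logarithmic lower bounds for general estimators are proved in [3], and a continuous-time lower bound in [4]. Without a growth restriction, the self-normalized least-squares error can be of order $n$ already for $M=2$ [5]. Under Condition 1 alone, we know of no earlier bound for $M\ge2$ that improves on the constant $1/\sigma$ obtained from

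$$\|\hat{\mathbf w}_{LS}-\mathbf w_*\|_{\mathbf R_n}^2\le\sum_{t\le n}v_t^2,\tag{1.1}$$

where $\|\mathbf d\|^2_{\mathbf R_n}=\mathbf d^T\mathbf R_n\mathbf d$. We show that $\lambda_1$ need not be controlled at all.

**Condition 2 One Dominant Direction.** $\lambda_2\le e^G\lambda_M$.

For $M=2$ this always holds with $G=0$. Define

$$\mathcal E_n(M,G)=\sup_\psi\ \inf_{\hat{\mathbf w}}\ \sup_{\|\mathbf w_*\|\le R}E\|\hat{\mathbf w}-\mathbf w_*\|^2,$$

where $\psi$ ranges over the laws that satisfy both conditions almost surely at time $n$. The estimator uses $n$ samples and may depend on $\psi$. Write $\ell=\log n$. For fixed $M,\sigma,R$ and large $n$, we prove

$$\frac{c}{\sigma\ell^{3/2}}\sqrt{\frac Gn}\le\mathcal E_n(M,G)\le\frac{C_M\ell^2}{\sigma}\sqrt{\frac Gn}\qquad(M\ge3,\ \ \ell^2\le G\le n/\ell^4),\tag{1.2}$$

$$\frac{c}{\sigma\ell\sqrt n}\le\mathcal E_n(2,0)\le\frac{C\ell^{5/2}}{\sigma\sqrt n}.\tag{1.3}$$

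Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and $C_M$ depends only on $M$. Note that (1.2) is the square root of the rate $G/n$ suggested by substituting $\lambda_2$ for $\lambda_1$ in [2].

Section 2 constructs the feedback law behind the lower bounds, and Section 3 proves the upper bounds. Section 4 shows that neither Condition 2 nor knowledge of the law can be dropped. Auxiliary notation is local to each section.

## 2. A WORST-CASE FEEDBACK LAW

Feeding back a running estimate to imitate a change of parameter is a device that goes back to [2]; see also [3, 4]. We use it to hide one bit during an epoch of $T$ samples, while the inputs accumulate excitation of order $\sqrt T/\ell$. We then link about $G/\ell$ epochs so that their excitations add up and one sign remains hidden.

Let $M=3$ and $\ell^2\le G\le n/\ell^4$, with $n$ large. Set

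$$m=\Big\lfloor\frac G{10\ell}\Big\rfloor,\quad T=\Big\lfloor\frac n{2m}\Big\rfloor,\quad h=T^{-1/2},\quad N=\Big\lceil\frac{8\ell}h\Big\rceil,\quad J=\Big\lfloor\frac T{N+1}\Big\rfloor.$$

Then $m\to\infty$ and $J\asymp\sqrt T/\ell\ge c\ell^{3/2}$.

We first describe an *ideal experiment*. An epoch has a hidden fair bit $B\in\{0,1\}$ and consists of $J$ trials. Each trial has its own hidden fair sign $\xi$ and produces $N$ observations

$$Y_t=\sqrt h\,B(\xi-\mu_{t-1})+v_t,\tag{2.4}$$

where

$$\mu_t=\tanh\Lambda_t,\qquad\Lambda_t=\Lambda_{t-1}+\sqrt h\,Y_t+h\mu_{t-1},\qquad\Lambda_0=0.\tag{2.5}$$

The trial ends with the decision $\hat\xi=\operatorname{sgn}\Lambda_N$. Let $\Gamma$ be the sum of $h(\hat\xi-\mu_{t-1})^2$ over all observations of the epoch, so that $\Gamma\le4n$. Let $p$ be the posterior probability of $B=1$ given these observations.

**Lemma 1** *(a) If $B=1$, each decision is wrong with probability at most $n^{-4}$. (b) $P(\Gamma<cJ)\le e^{-cJ}$. (c) $E[p(1-p)]\ge c$.*

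*Proof.* If $B=1$, then $\Lambda_t=th\xi+\sqrt h\sum_{s\le t}v_s$. Thus $\mu_t$ is the posterior mean of $\xi$, and the error probability is at most $e^{-Nh/2}\le n^{-4}$.

For either value of $B$, we have $|\Lambda_t-\sqrt h\sum_{s\le t}v_s|\le th$. By Kolmogorov's maximal inequality, with probability at least $1/2$ we have $|\mu_t|\le1/2$ for all $t\le1/(16h)$. Such a trial contributes at least $1/64$ to $\Gamma$. The trials are independent given $B$, which proves (b).

Given the past, $Y_t$ is standard Gaussian if $B=0$. If $B=1$, it is shifted by a centered variable $V$ with $|V|\le2\sqrt h$. With $V'$ an independent copy of $V$, the chi-square divergence is $Ee^{VV'}-1\le16h^2$. By the chain rule, the two laws of the epoch satisfy $\mathrm{KL}(P_1\|P_0)\le16Th^2=16$. The Bretagnolle–Huber inequality $\int\min(dP_0,dP_1)\ge\frac12e^{-\mathrm{KL}}$ gives (c), since $E[p(1-p)]\ge\frac14\int\min(dP_0,dP_1)$. □

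Now take a hidden fair sign $S$, and $m$ independent epochs with quantities $B_j,\Gamma_j,p_j$. After epoch $j$, display the pair $(B_j^+,B_j^-)$ defined by

$$B_j^S=B_j,\qquad B_j^{-S}=\mathbf 1\{U_j\le p_j\},$$

where the $U_j$ are independent and uniform on $[0,1]$. Given the observations, the two displayed bits are independent Bernoulli$(p_j)$ variables for either value of $S$. The *transcript* of observations and displayed pairs is therefore independent of $S$. By Lemma 1, with probability $1-o(1)$,

$$\Gamma_j\ge cJ\ \text{ for all }j,\qquad B_j^+\ne B_j^-\ \text{ for at least }cm\text{ indices }j<m.\tag{2.6}$$

We next realize this experiment with a random parameter $\mathbf w_*=(\theta,\mathbf b)$, where $\mathbf b\in\Re^2$. Round each $p_j$ to a multiple of $n^{-2}$. This changes the transcript with probability at most $m/n^2$. Form a table with one entry $e_l\in\{0,1,2,3\}$, $l=1,2,\ldots$, for each epoch $j$ and each possible rounded value of $p_j$. The entry encodes the pair that would be displayed, and depends only on $S,B_j,U_j$.

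Let $\epsilon=n^{-4}$. Choose a rational $L>0$ with $L^2$ between $c_0Jm/(\sigma n)$ and twice that number, where $c_0$ is a small absolute constant. Put

$$b_1=\sum_{j=1}^m\epsilon^jB_j,\qquad b_2=SL+\kappa\sum_l\epsilon^le_l,\qquad\kappa=\epsilon^{m+1}L.$$

The pairs displayed before epoch $j$ determine

$$\mathbf u_j=\epsilon^{-j}\Big(1,\ -\sum_{i<j}\epsilon^i\frac{B_i^+-B_i^-}{2L}\Big),\qquad\gamma_j=\sum_{i<j}\epsilon^{i-j}\frac{B_i^++B_i^-}2.$$

For either value of $S$,

$$\mathbf u_j^T\mathbf b=\gamma_j+B_j+O(\epsilon),\qquad\epsilon^{-l}b_2/\kappa\in n^4\mathbb Z+e_l+O(\epsilon).\tag{2.7}$$

Each trial and each table lookup occupies one *block* of samples. Number the blocks $i=1,\ldots,I$ in time order, and set

$$\theta=\sum_iq^i\theta_i,\qquad\theta_i=\begin{cases}B_j\xi_i+\omega_i&\text{for a trial of epoch }j,\\ n^4Z_i+\omega_i&\text{for a lookup.}\end{cases}$$

Here $\xi_i$ is the sign of the trial, and $\omega_i,Z_i$ are independent *masks*. Block $i$ will end with the choice of a vector $\mathbf s_i$ of the form $\pm\mathbf u_j$ or $(0,\epsilon^{-l}/\kappa)$. The numbers $\mathbf s_i^T\mathbf b$ and $\gamma_j$ have finitely many possible values, all rational. Let $Q$ be a common denominator divisible by $n^4$. Take $\omega_i$ uniform on $[0,n^{-2})\cap Q^{-1}\mathbb Z$, and $Z_i$ uniform on at least $n^2\max|\mathbf s_i^T\mathbf b|$ consecutive integers.

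The number $q>0$ is chosen last, as small as needed. Constants in $O_n(\cdot)$ may depend on all earlier choices, but not on $q$. Define

$$\mathbf X_i(a,\mathbf s)=aq^{-i}\Big(1,\ \sum_{k<i}q^k\mathbf s_k+q^i\mathbf s\Big),\qquad r_i=\theta_i+\mathbf s_i^T\mathbf b.$$

Then

$$\mathbf X_i(a,\mathbf s)^T\mathbf w_*=a\sum_{k<i}q^{k-i}r_k+a(\theta_i+\mathbf s^T\mathbf b)+O_n(aq).\tag{2.8}$$

The *reduced output* is the output minus the first sum in (2.8), evaluated with the decoded values of $r_k$. In block $i$, belonging to epoch $j$, the law proceeds as follows.

**Step 1: Probing.** In a trial, apply $\mathbf X_i(\sqrt h,-\mu_{t-1}\mathbf u_j)$ for $t=1,\ldots,N$. Let $Y_t$ be the reduced output plus $\sqrt h\,\mu_{t-1}\gamma_j$, and update by (2.5). In a lookup, skip this step.

**Step 2: Closing.** In a trial, set $\mathbf s_i=-\hat\xi\mathbf u_j$. In a lookup, set $\mathbf s_i=(0,\epsilon^{-l}/\kappa)$, where $l$ is the entry for the rounded $p_j$ computed from the $Y_t$ of the epoch. Apply $\mathbf X_i(q^{-1/2},\mathbf s_i)$.

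**Step 3: Decoding.** Multiply the last reduced output by $q^{1/2}$ and round it to the nearest possible value of $r_i$. In a lookup, obtain $e_l$ as the nearest integer to $r_i$, modulo $n^4$; use $0$ if this is not a valid entry. □

**Lemma 2** *For small $q$, the system and the ideal experiment can be coupled, with the same $S$, so that the following holds with probability $1-o(1)$. The law computes the ideal transcript, and the input/output data are a function of that transcript and of variables independent of the ideal experiment.*

*Proof.* We make successive changes and add their costs in total variation. Each $r_i$ lies in a finite set that does not depend on $q$. Deleting the remainders in (2.8), and assuming correct decoding, therefore has a cost that tends to zero with $q$. After this change, no block depends on the masks of later blocks.

Suppose that the transcripts agree up to block $i$. In a trial, (2.7) shows that $Y_t$ follows (2.4) with its mean shifted by $O(n^{-2})$. Removing the shift costs $O(n^{-2})$ per sample and makes the observations independent of $\omega_i$. By Lemma 1(a), we may also assume $B_j(\xi_i-\hat\xi)=0$, at cost $n^{-4}$. Then

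$$r_i=-\hat\xi\gamma_j+\omega_i+\delta\qquad\text{or}\qquad r_i=e_l+n^4(Z_i+k)+\omega_i+\delta,$$

for a trial or a lookup respectively. Here $k\in\mathbb Z$ and $\delta\in Q^{-1}\mathbb Z$ are independent of the current masks, and $\delta=O(\epsilon)$. By the choice of the masks, deleting $k$ and $\delta$ costs $O(n^{-2})$.

The reduced outputs now depend only on the transcript, the masks, and the noise in Step 2. They determine the data, and the total cost is $O(1/n)$. □

**Lemma 3** *If the computed transcript satisfies (2.6), then for small $c_0$ and $q$ the inputs satisfy $\lambda_3\ge\sigma n$ and $\lambda_2\le e^G$.*

*Proof.* Let $\Sigma=\sum_j\Gamma_j\mathbf u_j\mathbf u_j^T$. For a unit vector $(d_0,\mathbf d)$, put $\alpha=d_0+\sum_iq^i\mathbf s_i^T\mathbf d$. Then

$$\mathbf X_i(a,\mathbf s)^T(d_0,\mathbf d)=aq^{-i}\alpha+a(\mathbf s-\mathbf s_i)^T\mathbf d+O_n(aq).$$

The squares of the middle terms sum to $\mathbf d^T\Sigma\mathbf d$. Restricting to the plane $\alpha=0$ gives $\lambda_2\le\|\Sigma\|+1$. For the eigenvector of $\lambda_3$, the last closing input then forces $\alpha=O_n(q^{I+1/2})$. Hence $d_0=O_n(q)$, and the first term is $O_n(q^{1/2})$ for every probing input. It follows that $\lambda_3\ge\lambda_{\min}(\Sigma)-1$.

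Since $L\ge\epsilon$, we have $\|\Sigma\|\le8n^{8m+2}\le e^G-1$. For the lower bound, observe that

$$\mathbf u_1=(\epsilon^{-1},0),\qquad\mathbf u_j-\epsilon\mathbf u_{j+1}=\Big(0,\frac{B_j^+-B_j^-}{2L}\Big).$$

By (2.6), $\sum_j(\mathbf u_j^T\mathbf d)^2\ge\max(\epsilon^{-2}d_1^2,\ cm\,d_2^2/L^2)$. For large $n$ we have $\epsilon^{-2}\ge m/L^2$. Thus $\lambda_{\min}(\Sigma)\ge cJm/L^2\ge2\sigma n$ when $c_0$ is small. □

**Theorem 1** *For fixed $M,\sigma,R$ and all large $n$, the lower bounds in (1.2) and (1.3) hold.*

*Proof.* The construction uses at most $n/2+m$ samples, and $\|\mathbf w_*\|\le R$ for large $n$. If $M>3$, pad $\mathbf w_*$ with zeros and apply each additional coordinate vector once, scaled by $\sqrt{\sigma n}$. Fill the remaining time with zero inputs.

By Lemmas 2 and 3, both conditions hold with probability $1-o(1)$. Whenever they would fail, replace the last $M$ inputs by equal, sufficiently large multiples of the coordinate vectors. Both conditions now hold surely.

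By Lemma 2, the laws of the data given $S=1$ and $S=-1$ are at total variation distance $o(1)$. Since $b_2=SL+o(L)$, every estimator has average squared error at least $L^2/2$. Finally,

$$L^2\asymp\frac{Jm}{\sigma n}\asymp\frac1{\sigma\ell^{3/2}}\sqrt{\frac Gn}.$$

For $M=2$, use one epoch ($m=1$) without masks or lookup. Take the scalars $b=LB$, $u=1/L$ and $\gamma=0$. The proofs of Lemmas 2 and 3 apply, with $r_i=0$ when the decisions are correct and with $\Sigma=\Gamma/L^2\ge2\sigma n$. After clipping the estimate of $b$ to $[0,L]$, its average squared error is at least $L^2(E[p(1-p)]-o(1))\ge cL^2$. Here $L^2\asymp1/(\sigma\ell\sqrt n)$. □

## 3. CONVERGENCE ANALYSIS

We now show that no feedback law is substantially worse. It suffices to bound the Bayes risk for every finitely supported prior. We split the prior into thin cells, and prove that two cells whose posterior means are far apart can be distinguished.

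Assume $n\ge8$ and fix a law satisfying both conditions. Write $\mathbf w$ for the random parameter. Let $E_t$ denote expectation given $\mathbf x_1,y_1,\ldots,y_t,\mathbf x_{t+1}$, omitting $\mathbf x_{n+1}$. Bayes' formula defines $E_t$ for every data sequence, and $\mathbf x_{t+1}$ does not affect the posterior.

We separate one coordinate by Givens rotations, as in QR-based least squares. Let $a_t$ be the first coordinate of $\mathbf x_t$ and $A_t=(\sum_{s\le t}a_s^2)^{1/2}$. Put $(k_t,g_t)=(A_{t-1},a_t)/A_t$, or $(1,0)$ if $A_t=0$. Starting from $\mathbf f_0=\mathbf 0$ and $z_0=0$, define

$$\mathbf f_t=k_t\mathbf f_{t-1}+g_t\mathbf x_t,\qquad\boldsymbol\eta_t=k_t\mathbf x_t-g_t\mathbf f_{t-1},\qquad z_t=k_tz_{t-1}+g_tv_t.$$

The first coordinate of $\boldsymbol\eta_t$ is zero, and $z_t+\mathbf f_t^T\mathbf w$ is a function of the data. Also,

$$\mathbf f_t\mathbf f_t^T+\boldsymbol\eta_t\boldsymbol\eta_t^T=\mathbf f_{t-1}\mathbf f_{t-1}^T+\mathbf x_t\mathbf x_t^T,\qquad\mathbf R_n=\mathbf f_n\mathbf f_n^T+\sum_t\boldsymbol\eta_t\boldsymbol\eta_t^T.\tag{3.9}$$

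Let $\mathcal A$ be the event that $\lambda_M\le\sigma n^2$ and the first diagonal entry of $\mathbf R_n$ is the largest. On $\mathcal A$, each nonzero diagonal entry of $\sum_t\boldsymbol\eta_t\boldsymbol\eta_t^T$ is a principal $2\times2$ minor of $\mathbf R_n$ divided by $A_n^2\ge\lambda_1/M$. It is therefore at most $M\lambda_2$. Consequently

$$\|\boldsymbol\eta_t\|\le H:=Mn\sqrt{\sigma e^G}\qquad\text{on }\mathcal A.$$

Put $W=n^{-1/2}$. Partition $\Re^M$ into *cells* $\Re\times\mathcal Q$, where $\mathcal Q$ runs over a grid of cubes of diameter $W/H$. On $\mathcal A$, the value $\boldsymbol\eta_t^T\mathbf w$ varies by at most $W$ within a cell.

**Lemma 4** *For $t\le n$, $\|z_t\|_{L^{3\ell}}\le C\sqrt\ell$.*

This is a Gaussian version of the one-dimensional bound in [5].

*Proof.* Let $N_{j,t}=A_j^{-1}\sum_{s=j}^ta_sv_s\mathbf 1\{A_s\le2A_j\}$, interpreted as zero if $A_j=0$. Its coefficients are predictable and their squares sum to at most $4$. Hence $Ee^{uN_{j,t}}\le e^{2u^2}$, and $N^*=\max_{j\le t\le n}|N_{j,t}|$ has $L^{3\ell}$ norm at most $C\sqrt\ell$.

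Let $j_1$ be the first index with $A_j>0$, and $j_{i+1}$ the first with $A_j>2A_{j_i}$. Then

$$A_t|z_t|=\Big|\sum_{s\le t}a_sv_s\Big|\le N^*\sum_{j_i\le t}A_{j_i}\le2N^*A_t.\qquad\square$$

For a prior supported in one cell, let $\mathbf m_t=E_t\mathbf w$. Put $\tilde g_t=g_t+W$ if $g_t\ge0$, and $\tilde g_t=g_t-W$ otherwise. With $K=C_0\sqrt\ell$ for a large absolute constant $C_0$, define

$$F_t=\mathbf 1\{\|\boldsymbol\eta_t\|\le H\}\,\frac{\mathbf f_{t-1}^T(\mathbf m_t-\mathbf m_{t-1})}{\tilde g_t},\qquad\bar F_t=F_t\mathbf 1\{|F_t|\le K^3\}.$$

**Lemma 5** *For a prior supported in one cell, the following event $\mathcal G$ has probability at least $1-Cn^{-2}$: for all $t\le n$,*

$$|E_tv_t|,\ |E_tz_t|,\ |E_tz_{t-1}|\le K,\qquad|F_t|\le K^3,\qquad|E_{t-1}\bar F_t|\le K^3/n.$$

*Proof.* We first show that $\|F_t\|_{L^\ell}\le C\ell^{3/2}$. The numerator of $F_t$ equals $E_{t-1}z_{t-1}-E_tz_{t-1}$. On $\{k_t<1/2\}$ we have $|\tilde g_t|>1/2$, so Lemma 4 suffices there.

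Now suppose $k_t\ge1/2$ and $\|\boldsymbol\eta_t\|\le H$. Draw a fresh sample $\tilde{\mathbf w}$ from the posterior at time $t-1$, and put

$$U=\mathbf f_{t-1}^T(\mathbf w-\tilde{\mathbf w}),\qquad V=\mathbf x_t^T(\mathbf w-\tilde{\mathbf w}).$$

Since $k_tV=g_tU+\boldsymbol\eta_t^T(\mathbf w-\tilde{\mathbf w})$, we have $|V|\le2|\tilde g_t|(1+|U|)$. Condition on the data at time $t$ and on the unordered pair $\{\mathbf w,\tilde{\mathbf w}\}$. The likelihood ratio of the actual order to the reversed order is $\exp(Vv_t+V^2/2)$. The numerator of $F_t$ is therefore

$$E_tU=E_t\big[U\tanh(Vv_t/2+V^2/4)\big].$$

The hyperbolic tangent is at most $|V|(1+|v_t|)$ in absolute value. Thus $|F_t|\le2E_t[(1+|U|)^2(1+|v_t|)]$. The variable $U$ is a difference of two variables distributed as $z_{t-1}$, so Hölder's inequality and Lemma 4 give the moment bound.

For large $C_0$, Markov's inequality now shows that each of the first four bounds fails with probability at most $n^{-3}$. For the last one, $E_{t-1}F_t=0$ gives

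$$E|E_{t-1}\bar F_t|\le E|F_t-\bar F_t|\le K^3(\|F_t\|_{L^\ell}/K^3)^\ell\le K^3n^{-4}.$$

Markov's inequality and a union bound over $t$ finish the proof. □

Next take two priors, marked $+$ and $-$, each supported in one cell. Let $P^\pm$ be their data laws, and let $P^+\wedge P^-$ be the measure whose density is the minimum of their densities. Put $\mathbf D_t=\mathbf m_t^+-\mathbf m_t^-$, with both means computed from the same data.

**Lemma 6** *For $u\ge1$,*

$$(P^+\wedge P^-)\Big(\mathcal A\cap\mathcal G^+\cap\mathcal G^-\cap\big\{\|\mathbf D_n\|^2_{\mathbf R_n}>C\ell^2\sqrt{nu}\big\}\Big)\le10e^{-u}.$$

*Proof.* Work on $\mathcal A\cap\mathcal G^+\cap\mathcal G^-$, and write

$$\zeta_t=\mathbf f_t^T\mathbf D_t,\quad\chi_t=\mathbf f_{t-1}^T\mathbf D_t,\quad\rho_t=\mathbf x_t^T\mathbf D_t,\quad\nu_t=\boldsymbol\eta_t^T\mathbf D_t=k_t\rho_t-g_t\chi_t.$$

The first three are obtained by applying $E_t^--E_t^+$ to $z_t$, $z_{t-1}$ and $v_t$. They are bounded by $2K$ in absolute value, so $|\nu_t|\le4K$. Moreover, $|\boldsymbol\eta_t^T(\mathbf D_s-\mathbf D_t)|\le2W$ for all $s$. By (3.9),

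$$\zeta_n^2+\sum_t\nu_t^2=\sum_t\rho_t^2+\sum_t(\chi_t^2-\zeta_{t-1}^2),$$

and $\|\mathbf D_n\|_{\mathbf R_n}^2\le\zeta_n^2+2\sum_t\nu_t^2+8$.

The quantity $\vartheta_t=g_t\zeta_{t-1}-\boldsymbol\eta_t^T\mathbf D_{t-1}$ is predictable and satisfies $|\vartheta_t|\le8K$. We have

$$\chi_t-\zeta_{t-1}=\tilde g_t(F_t^+-F_t^-),\qquad\tilde g_t(\chi_t+\zeta_{t-1})=\vartheta_t+k_t\rho_t+O(KW).$$

Substituting gives

$$\|\mathbf D_n\|_{\mathbf R_n}^2\le2\sum_\pm\Big|\sum_t\vartheta_tF_t^\pm\Big|+CK^3\sum_t|\rho_t|+CK^4\sqrt n.\tag{3.10}$$

By Azuma's inequality, a martingale with increments bounded by $b$ exceeds $b\sqrt{2nu}$ in absolute value with probability at most $2e^{-u}$. We apply it five times, each time under $P^+$ or $P^-$. Both measures dominate $P^+\wedge P^-$.

The first two applications are to the $P^\pm$-martingales

$$\sum_t\vartheta_t\mathbf 1\{|\vartheta_t|\le8K\}(\bar F_t^\pm-E^\pm_{t-1}\bar F_t^\pm).$$

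They bound the first term on the right of (3.10) by $CK^4\sqrt{nu}$. It remains to show that $\sum_t|\rho_t|\le CK\sqrt{nu}$.

Let $p_t^\pm$ be the predictive densities of $y_t$. Put $\Delta_t=p_t^+-p_t^-$ and $\epsilon_t=\|\Delta_t\|_1$. The two $P^\pm$-martingales

$$\sum_t\Big(\operatorname{sgn}\Delta_t(y_t)-\int p_t^\pm\operatorname{sgn}\Delta_t\Big)$$

differ by $\sum_t\epsilon_t$. Two more applications therefore give $\sum_t\epsilon_t\le C\sqrt{nu}$.

To pass from densities to posterior means, we follow an idea from empirical Bayes analysis [6]. Kolmogorov's inequality [7] states that

$$\|\phi'\|_\infty\le2\|\phi\|_\infty^{1-1/r}\|\phi^{(r)}\|_\infty^{1/r}$$

for smooth bounded functions on $\Re$ and integers $r\ge2$. Apply it with $r=\lceil\ell\rceil$ to $\phi(s)=\int\Delta_t(y+s)\operatorname{sgn}\Delta_t'(y)\,dy$. Both predictive densities are mixtures of unit-variance Gaussians, so $\|\Delta_t^{(r)}\|_1\le2\sqrt{r!}$. Hence

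$$\|\Delta_t'\|_1=\phi'(0)\le C\sqrt\ell\,\epsilon_t^{1-1/r}\le CK(\epsilon_t+1/n).$$

Tweedie's formula $E_t^\pm v_t=-(p_t^\pm)'/p_t^\pm$ gives $p_t^+\rho_t=\Delta_t'+\Delta_tE_t^-v_t$, as functions of $y_t$. Thus $\bar\rho_t=|\rho_t|\mathbf 1\{\max_\pm|E_t^\pm v_t|\le K\}$ satisfies

$$E_{t-1}^+\bar\rho_t\le\|\Delta_t'\|_1+K\epsilon_t\le CK(\epsilon_t+1/n).$$

The fifth application, to $\sum_t(\bar\rho_t-E^+_{t-1}\bar\rho_t)$, gives the required bound. □

**Theorem 2** *For $M\ge2$, $n\ge8$, $G\ge0$ and all $\sigma,R>0$,*

$$\mathcal E_n(M,G)\le\frac{C_M\ell^2}\sigma\sqrt{\frac{G+\ell}n}.$$

*Proof.* Fix a finitely supported prior. Let $\mathbf w'$ be a posterior sample, conditionally independent of $\mathbf w$ given the data. The Bayes risk is $\frac12E\|\mathbf w-\mathbf w'\|^2$.

Put $X=\|\mathbf w-\mathbf w'\|_{\mathbf R_n}^2$. By (1.1), $EX\le4n$ and $EX^2\le48n^2$. The event $\lambda_M>\sigma n^2$ therefore contributes at most $4/(\sigma n)$ to the risk. Its complement is covered by $\mathcal A$ and the corresponding events for the other coordinates. By Condition 1, it suffices to prove

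$$E[X\mathbf 1_{\mathcal A}]\le C_M\ell^2\sqrt{n(G+\ell)}.\tag{3.11}$$

Let $\pi_i$ be the prior mass of cell $i$, and use a superscript $i$ for the prior conditioned on that cell. Let $\mathcal B$ be the event that $\mathcal A$ holds and that the cells $i,j$ containing $\mathbf w,\mathbf w'$ have $\|\mathbf m_n^i-\mathbf m_n^j\|_{\mathbf R_n}^2$ above the threshold in Lemma 6.

Outside an event of probability $Cn^{-2}$, the data lie in $\mathcal G^i\cap\mathcal G^j$ and $X\le n^2$. The latter implies $\|\mathbf w-\mathbf w'\|\le\sqrt{n/\sigma}$. Each cell has at most $N=(C_Mn^2e^{G/2})^M$ cells within this distance. The joint measure of the data and a given pair of cells $(i,j)$ is

$$\frac{\pi_i\,dP^i\ \pi_j\,dP^j}{\sum_k\pi_k\,dP^k}\le(\pi_i+\pi_j)\,d(P^i\wedge P^j).$$

Lemma 6 gives $P(\mathcal B)\le Cn^{-2}+20Ne^{-u}$. Take $u=\log(Nn^2)\le C_M(G+\ell)$. Then $E[X\mathbf 1_{\mathcal B}]\le C$ by the Cauchy–Schwarz inequality.

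On $\mathcal A$, (3.9) gives $\|\mathbf w-\mathbf m_n^i\|^2_{\mathbf R_n}\le(z_n-E_n^iz_n)^2+1$. The right side has mean at most $C\ell$, and the same bound applies to $\mathbf w'$. The triangle inequality on $\mathcal A\setminus\mathcal B$ proves (3.11).

On a finite parameter set, the minimax risk equals the largest Bayes risk, and we may take the estimator to have values in the ball. By Scheffé's lemma, the data law is continuous in total variation as a function of $\mathbf w_*$. Taking sufficiently fine finite nets of the ball completes the proof. □

Theorem 2 gives the upper bounds in (1.2) and (1.3). In particular, for a known law satisfying Condition 1, the mean-squared error can be driven to zero whenever Condition 2 holds with $G=o(n/\log^4n)$, however fast $\lambda_1$ grows.

## 4. EXAMPLES

Repeated explosive roots can make least squares inconsistent in vector autoregressions, although another estimator remains consistent there [8]. Our first example defeats every estimator. The second defeats every estimator that ignores the feedback law, including IPM1 with any tuning. In contrast to Section 2, these laws do not depend on the horizon.

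**Theorem 3** *Let $0<\gamma<\min(R^2,1/\sigma)$.*

*(a) For $M=3$, there is a feedback law that satisfies Condition 1 surely for all $n$ beyond some $n_0$, such that every sequence of estimators has*

$$\limsup_nE\|\hat{\mathbf w}_n-\mathbf w_*\|^2\ge\gamma\quad\text{for some }\|\mathbf w_*\|\le R.$$

*(b) For $M=2$, the same holds if the law may be chosen after the sequence of estimators.*

*Proof.* Choose $L>0$ with $\gamma<L^2<\min(R^2,1/\sigma)$. Choose small $k,\delta>0$ with

$$\Big(\frac{1-k^2}{1+k^2}\Big)^2(1-4\delta^2)>\sigma L^2.$$

Let $g=\sqrt{1-k^2}$, $A_t=Ak^{-t}$ and $a_t=gA_t$, where $A$ is large. Consider the two priors

$$\mathbf w^+=(\theta,0,L),\qquad\mathbf w^-=(0,\theta,-L),\qquad\theta\sim\mathcal N(0,A^{-2}).$$

Let $m_t^\pm$ be the corresponding posterior means of $\theta$, and apply

$$\mathbf x_t=a_t\big(1,(-1)^t,-s_t\big),\qquad s_t=\frac{m^+_{t-1}-(-1)^tm^-_{t-1}}{2L}.$$

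Both posterior variances equal $A_t^{-2}$. Under either prior, the predictive law of $y_t$ is Gaussian with mean $a_t(m_{t-1}^++(-1)^tm_{t-1}^-)/2$ and variance $k^{-2}$. The two priors therefore give exactly the same data law.

Let $\iota_t$ be the standardized innovations, which are i.i.d. standard Gaussian. The increments of $m_t^+$ and $m_t^-$ are $g\iota_t/A_{t-1}$ and $(-1)^tg\iota_t/A_{t-1}$. Hence

$$k^2\mathbf x_{t+2}-\mathbf x_t=(0,0,-g^2\iota_{t+1}/L).\tag{4.12}$$

For a unit vector $\mathbf d$, the triangle inequality gives

$$\mathbf d^T\mathbf R_n\mathbf d\ge\Big(\frac{1-k^2}{1+k^2}\Big)^2\frac{d_3^2}{L^2}\sum_{t=2}^{n-1}\iota_t^2.$$

This covers $d_3^2\ge1-4\delta^2$. Otherwise one of $|d_1\pm d_2|$ exceeds $2\delta$. Then $\mathbf d^T\mathbf R_n\mathbf d\ge\delta^2a_{n-1}^2$ on the event $\sup_t|s_t|\le\delta$, whose probability tends to one as $A\to\infty$.

By the strong law, we can choose $A$ and $n_1$ so that, with probability as close to one as we wish, the parameter lies in the ball and $\lambda_3\ge\sigma(n+3)$ for all $n\ge n_1$. After the first violation of this eigenvalue bound, switch permanently to cycling through the coordinate vectors, scaled at time $t$ by $\sqrt{\sigma(t+3)}$. Condition 1 then holds surely for $n\ge n_1+3$.

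Clip the estimate of the third coordinate to $[-L,L]$. Its squared error is at most $4L^2$. For the original law, its average under the equal mixture of the two priors is at least $L^2$. After the switch is added and the parameter is restricted to the ball, this average still exceeds a fixed number greater than $\gamma$, for every $n$. The reverse Fatou lemma proves (a).

For (b), retain only the even times. They form a system with inputs $a_t(1,-s_t)$ and parameter $(\theta,\pm L)$. For each fixed $\theta$ and sign, the odd outputs can be simulated as the private randomization of a feedback law. Averaged over $\theta$, the retained data have the same distribution for both signs. Identity (4.12) at even times gives the same excitation per retained sample. Apply the switch to the $2\times2$ correlation matrix and repeat the last step of (a), now averaging over pairs of law and parameter. □

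The constant $\min(R^2,1/\sigma)$ cannot be increased. The zero estimator has risk at most $R^2$, and least squares has risk at most $1/\sigma$ by (1.1).

## 5. CONCLUSIONS

With standard Gaussian noise and a known feedback law, weak persistent excitation tolerates one input direction of unrestricted growth. The worst-case error is governed by the second eigenvalue, and (1.2) and (1.3) determine it up to logarithms. The $O(1/n)$ guarantee of [1] therefore does not extend to general feedback, whichever estimator is used. Our results make no claim against it for inputs independent of the noise.

The exact powers of $\log n$ remain open. So does efficient computation, since the estimator of Theorem 2 comes from a minimax argument.
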